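# Nonparametric Identification of Finite Mixtures of Random Utility Models with Price-Dependent Consideration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Market shares often pool latent types of consumers who consider different alternatives, in proportions that respond to prices. Li (2025) studies such mixtures when every type follows a multinomial logit and has two *pure alternatives* that no other type considers. We show that the logit can be dropped. Suppose that, within each type, willingness to pay for some characteristic is not constant. Given large covariate support, two pure alternatives per type then identify the number of types, their consideration sets, their joint taste distributions, and their probabilities in every market. The pure alternatives need not be known, and the probabilities may depend arbitrarily on all prices, characteristics, and unobserved market conditions. The key step is that the odds of two alternatives determine an entire random utility model whenever willingness to pay is heterogeneous. With unobserved quality and endogenous prices, instruments identify the consideration sets and the distributions of willingness to pay without inverting demand, and a standard inversion gives the rest. The result fails with one pure alternative per type, and it fails under homogeneous willingness to pay.

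**Keywords:** discrete choice, finite mixtures, consideration sets, nonparametric identification.

## 1 Introduction

This paper studies aggregate demand generated by finitely many unobserved types of consumers. Each type maximizes utility over its own unknown subset of the alternatives. The fraction of consumers of each type changes across markets, possibly in response to the prices and characteristics that also enter utility. The goal is to recover what each type considers, what it prefers, and how common it is.

The difficulty is that a price cut can raise sales in two ways. It can persuade consumers who already consider the product, or it can move consumers into a type that considers it. Existing results separate these channels by restricting one of them. The consideration set literature usually restricts how consideration depends on covariates. Li (2025) leaves the type probabilities free and instead assumes a multinomial logit within each type. Two pure alternatives of the same type then satisfy independence of irrelevant alternatives (IIA), so their log share difference is linear. This leaves open whether the two channels can be separated when neither has a known form.

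We show that they can, and we make two main contributions.

First, we prove that the odds of two alternatives determine a whole random utility model, including the set of alternatives that compete with them (Theorem 1). Beyond regularity, the only requirement is that willingness to pay for one characteristic is not constant. IIA makes pure alternatives easy to detect, but it also makes their odds uninformative about the other alternatives. Any heterogeneity in willingness to pay makes those odds fully informative.

Second, we identify the consideration sets without knowing which alternatives are pure and without restricting the type probabilities (Theorem 2). This step allows endogenous prices and does not invert demand. It needs no counterpart to Li's Assumption 3, which requires that other pairs do not behave like pure pairs. The two results together identify the entire mixture for a fixed number of alternatives (Theorem 3).

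The first argument uses the symmetry of cross derivatives in two attributes at once. If two different models had the same odds, those odds would be constant along a family of straight lines. Heterogeneous consumers sort in opposite ways at the two ends of such a line, which rules this out. The second argument multiplies shares around a cycle of pure alternatives taken alternately from two competing models. All type probabilities cancel, and the resulting inequality holds in every market only if the two models share a consideration set.

Our results belong to the literature on latent choice sets that follows Manski (1977). Abaluck and Adams-Prassl (2021) introduced the use of asymmetric demand responses to identify consideration, and we build on that idea. Their results rely on particular models of consideration, driven by a default good or by each good's own attributes. Abaluck et al. (2020) use cross derivatives to recover preferences under search. Agarwal and Somaini (2022) use separate shifters for preferences and choice sets. Barseghyan et al. (2021b) use a scalar preference index and restrict which covariates affect consideration. Aguiar and Kashaev (2019) use repeated choices by the same consumer. Barseghyan et al. (2021a) leave choice set formation almost unrestricted and obtain partial identification. Kops et al. (2026) take as known which types can choose which alternatives. To our knowledge, ours is the first nonparametric point identification result for cross-sectional shares with unknown consideration sets whose probabilities depend arbitrarily on every covariate.

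The paper also relates to work on unknown market size, since a type probability acts as the market size of that type's pure alternatives. Zhang (2024) identifies a parametric market size in random coefficients logit demand. Bugni et al. (2026) derive bounds when market size is unrestricted and quality is unobserved. In a different setting, Chiappori and Ekeland (2009) use exclusion restrictions on goods and differential conditions to identify collective household models with price-dependent weights.

Our assumptions have costs. Utility is linear in two attributes, and the main theorems use large support. Bhattacharya and Martin (2026) and Allen (2024) explain why some restriction on utility, and typically large support, are needed even when consideration does not respond to prices. With unobserved quality, our complete result also requires the inversion conditions of Berry and Haile (2014). Finally, our theorems do not contain Li's, because a plain logit has homogeneous willingness to pay.

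Section 2 describes the setting and Section 3 gives the identification results. Section 4 gives a consistent estimator. Section 5 treats full consideration and bounded support, and Section 6 concludes. Proofs are in the appendix.

## 2 Setting

### 2.1 General notation

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the maximum norm. Only differences across alternatives affect choices, so market attributes are measured relative to alternative 1. They take values in $H=\{u\in\mathbb R^J:u_1=0\}$. A tilde marks the objects of a competing model. We omit the market index until Section 4.

### 2.2 Model

A market has prices $p$, an observed characteristic $x$, and unobserved quality $\xi$, all in $H$. The vector $z$ collects the exogenous variables. We condition on any other characteristics. An outside option, if there is one, is treated like any other alternative.

A consumer of type $k\in[K]$ chooses from $J_k\subseteq[J]$, where $\bigcup_kJ_k=[J]$. Her utility, measured in money, is

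$$v_j=-p_j+\beta x_j+\lambda\xi_j+\epsilon_j,\qquad j\in J_k. \tag{1}$$

Her tastes $(\beta,\lambda,\epsilon)$ have an unknown joint distribution $F_k$ that is the same in all markets. The coefficient $\beta$ is her willingness to pay for $x$. The vector $\epsilon$ includes product fixed effects. Its components may depend on each other and on $(\beta,\lambda)$.

Let $s_{j|k}$ be the probability that type $k$ chooses $j$ in the market, with $s_{j|k}=0$ for $j\notin J_k$. Market shares are

$$s_j=\sum_{k\in[K]}\pi_k\,s_{j|k}. \tag{2}$$

The type probabilities $\pi_k$ are positive and sum to one. They are random variables whose joint distribution with $(p,x,\xi,z)$ is unrestricted.

For $y_j=(\delta_j,x_j)\in\mathbb R^2$ and $y=(y_1,\dots,y_J)$, define

$$P_{kj}(y)=F_k\big\{\delta_j+\beta x_j+\epsilon_j>\delta_i+\beta x_i+\epsilon_i\ \text{ for all } i\in J_k\setminus\{j\}\big\}$$

for $j\in J_k$, and $P_{kj}=0$ otherwise. These functions are defined on $\mathbb R^{2J}$ and are unchanged by a common shift of all the $y_j$. If $\xi=0$ or $\lambda=1$, then $s_{j|k}=P_{kj}(y)$ with $\delta=\xi-p$. We write $F_k^0$ for the joint distribution of $\beta$ and the differences $\epsilon_j-\epsilon_i$, $i,j\in J_k$.

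A *structure* consists of $K$, the pairs $(J_k,F_k)$, and a distribution of $(p,x,z,\xi,\pi)$. Two structures are *observationally equivalent* if they give the same distribution of $(s,p,x,z)$. Identification is always up to the labels of the types.

**Challenges for Identification.** Each market contributes $K-1$ free parameters. Sending a price to an extreme does not isolate a type, because the type probabilities may offset the change at any rate. The usual inversion of shares may also fail.

### 2.3 Examples

**Example 1 (Mixed Logit Types).** Let utility be $\beta^*x_j-\alpha p_j+\lambda^*\xi_j+u_j+e_j$, with independent extreme value shocks $e_j$. Let $(\alpha,\beta^*,\lambda^*,u)$ have any type-specific distribution on a compact set on which $\alpha>0$. Dividing by $\alpha$ gives (1), and $P_k$ is real analytic. The model of Li (2025) corresponds to point masses.

**Example 2 (Nests with Random Coefficients).** Let $G_k(y)$ be the expected maximum utility of type $k$, assumed finite. Let $\pi_k$ be proportional to $\exp(\rho G_k(y))$ for some $\rho>0$. This extends the nested logit to overlapping nests with arbitrary tastes inside each nest.

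**Example 3 (Endogenous Consideration).** Some households shop only for electric vehicles and hybrids, and others only for gasoline vehicles and hybrids. The size of the first group may depend on every vehicle price and on unobserved advertising.

## 3 Identification

### 3.1 Identification assumptions

**Assumption 1 (Regularity).** *Under each $F_k$, the vector $\epsilon$ has a continuous and strictly positive density conditional on $(\beta,\lambda)$. Each $P_k$ is twice continuously differentiable.*

Following Li (2025), we call $j$ *pure* for type $k$ if $j$ belongs to $J_k$ and to no other consideration set.

**Assumption 2 (Pure Alternatives).** *Every type has at least two pure alternatives.*

**Assumption 3 (Heterogeneous Willingness to Pay).** *Under each $F_k$, the coefficient $\beta$ is not almost surely constant.*

The distribution of $\beta$ may be discrete or bounded, and its variance may be arbitrarily small. We impose Assumption 3 only on the true structure.

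**Assumption 4 (Instruments).**

*(a) For every $\eta>0$ there is $M$ such that $\mathbb P(\|\xi\|>M\mid z)\le\eta$ almost surely.*

*(b) There are $D,\eta_0>0$ with the following property. For every $(\bar p,\bar x)\in H\times H$, some event $E$ determined by $z$ has $\mathbb P(E)>0$ and*
$$\mathbb P\big(\|(p,x)-(\bar p,\bar x)\|\le D\mid E\big)\ge\eta_0 .$$

For example, let $z=(z^p,x)$ have full support and let $p=z^p+\nu$. Suppose $\xi$ and $\nu$ have uniformly bounded second moments given $z$. Then Assumption 4 holds for any dependence between $\nu$ and $\xi$.

The last assumption is needed only to recover the complete model.

**Assumption 5 (Recoverable Index).** *One of the following two cases is known to hold.*

*(a) There is no unobserved quality: $\xi=0$.*

*(b) We have $\lambda=1$ and $\mathbb E(\xi\mid z)=0$. The vector $\pi$ is a measurable function of $y=(\xi-p,x)$, and the resulting map $\delta\mapsto s$ is injective on $H$ for every $x$. Every integrable $g(s,x)$ with $\mathbb E[g(s,x)\mid z]=0$ vanishes almost surely.*

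**Remark 3.1.** Case (a) leaves $\pi$ completely free. Case (b) consists of the index, invertibility, and completeness conditions used by Berry and Haile (2014); see also Newey and Powell (2003). It requires no variable that shifts consideration without shifting utility. Injectivity holds in Example 2, where shares are the gradient in $\delta$ of $\rho^{-1}\log\sum_k e^{\rho G_k}$, a function that is strictly convex on $H$.

### 3.2 Identification of the parameters

Suppose $a$ and $b$ are pure for type $k$ and the index $y$ is known. The type probability cancels from their ratio:

$$\frac{s_b}{s_a}=\frac{P_{kb}(y)}{P_{ka}(y)}. \tag{3}$$

Our first theorem says that this one function determines the type. It concerns a single random utility model, so we drop $k$ and write $C$ for the consideration set.

**Theorem 1 (Two Alternatives Determine the Model).** *Let $(C,F)$ and $(\tilde C,\tilde F)$ satisfy Assumption 1, and let $a\ne b$ belong to $C\cap\tilde C$. Suppose $\beta$ is not almost surely constant under $F$. If*
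$$P_b(y)/P_a(y)=\tilde P_b(y)/\tilde P_a(y)\quad\text{for all }y,$$
*then $C=\tilde C$ and $F^0=\tilde F^0$. In particular, $P=\tilde P$.*

The proof is in Appendix A. As one consequence, suppose sales equal $P_j(y)$ times a market size that varies arbitrarily. Then the sales of two products, together with $y$, identify market size and the demand for every other product.

To use (3), we must find the pure alternatives. The next theorem does so without Assumption 5.

**Theorem 2 (Types and Consideration Sets).** *Suppose the true structure satisfies Assumptions 1–4. Every observationally equivalent structure that satisfies Assumptions 1, 2, and 4(a) has the same number of types, the same consideration sets, and the same distribution of $\beta$ within each type.*

The proof is in Appendix B.1. Combining the two theorems gives our main result.

**Theorem 3 (Complete Identification).** *Suppose the true structure satisfies Assumptions 1, 2, 3, and 5, and that $y=(\xi-p,x)$ has support $H\times H$. Among structures that satisfy Assumptions 1, 2, and 5, the following are identified:*

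1. *the number of types $K$ and the sets $J_1,\dots,J_K$;*
2. *the taste distributions $F_1^0,\dots,F_K^0$;*
3. *the values of $\xi$ and $\pi$ in almost every market.*

The proof is in Appendix B.2. When $\pi$ is a differentiable function of $y$, Theorem 3 identifies both sums in

$$\frac{\partial s_j}{\partial\delta_i}=\sum_k\pi_k\frac{\partial P_{kj}}{\partial\delta_i}+\sum_kP_{kj}\frac{\partial\pi_k}{\partial\delta_i}.$$

The first is substitution within types, and the second is movement between types. In Example 3, the second measures the sales that a subsidy generates by changing who shops for an electric vehicle.

Neither heterogeneity nor the second pure alternative can be dropped.

**Proposition 1.** *Even when $\xi=0$, Theorem 3 fails (a) if Assumption 3 is removed, and (b) if Assumption 2 is weakened to one pure alternative per type.*

The proof is in Appendix B.3.

## 4 Estimation

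We give a consistent estimator for the case $\xi=0$. There are $T$ independent and identically distributed markets. In market $t$ we observe $y_t$ and the empirical shares $\hat s_t$ of $N$ consumers sampled independently from $s_t$.

Consider each of the finitely many collections of sets that cover $[J]$ and satisfy Assumption 2. For each, choose a weakly compact class of distributions $(F_1,\dots,F_K)$ satisfying Assumption 1. One choice is all mixing distributions on a fixed compact set in Example 1. Let $\Theta$ be the disjoint union of these classes, and let $\hat\theta\in\Theta$ minimize

$$\hat Q(\theta)=\frac1T\sum_{t=1}^T\min_{\pi_t}\Big\|\hat s_t-\sum_k\pi_{kt}P_k(y_t;\theta)\Big\|.$$

The inner minimum is over probability vectors. Let $\hat\pi_t$ attain it at $\hat\theta$.

**Corollary 1 (Consistency).** *Suppose the conditions of Theorem 3 hold with $\xi=0$, and that $\Theta$ contains the truth. Let $N,T\to\infty$ at any relative rate, with $J$ fixed. Then the estimated consideration sets are correct with probability tending to one, each $\hat F_k^0$ converges weakly to $F_k^0$ in probability, and $T^{-1}\sum_t\|\hat\pi_t-\pi_t\|\to_p0$.*

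The proof is in Appendix C.

## 5 Extension

### 5.1 Full consideration and nested sets

A type that considers everything leaves no pure alternatives for the other types. Li (2025, Section 6.1) proposes subtracting such a type and leaves the formal argument open. Theorem 1 justifies this approach in our setting when the relevant pairs are known.

**Corollary 2.** *In Theorem 3, replace Assumption 2 by the following condition. The number $K$ is known, and for each $k$ the analyst knows two alternatives $a_k,b_k\in J_k$ that belong to no $J_l$ with $l>k$. Then the conclusions of Theorem 3 hold.*

This covers a full-consideration type, placed first. It also covers chains $J_1\supset\dots\supset J_K$ that lose at least two alternatives at each step and end with at least two. The proof is in Appendix B.2.

### 5.2 Bounded support

If a pure pair $(a,b)$ is known, a condition on observed shares can replace large support. Let $r(y)$ be the odds in (3), and let $\nabla_j=(\partial_{\delta_j},\partial_{x_j})$. Define

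$$g=(g_1,g_2)=\nabla_br-r\nabla_ar,\qquad w=(-g_2/g_1,\,1),\qquad\zeta=(-rw,\,w).$$

We show in Appendix D that $g_1>0$. The vector $\zeta$ is a direction in the coordinates $(y_a,y_b)$ along which the odds are stationary. The curvature of the odds in that direction is

$$\kappa(y)=\frac{d^2}{du^2}\,r\big(y+u\zeta(y)\big)\Big|_{u=0}.$$

Under homogeneous willingness to pay, $\kappa$ vanishes identically.

**Theorem 4 (Identification from an Open Set).** *Consider two observationally equivalent structures satisfying Assumptions 1 and 5. Suppose $a\neq b$ are pure for type $k$ in both, and that the support of $y$ contains a nonempty connected open set $O\subseteq H\times H$.*

*(a) If $\kappa\ne0$ on a dense subset of $O$, then $J_k=\tilde J_k$, and $\pi_k/\tilde\pi_k$ is almost surely constant on $\{y\in O\}$.*

*(b) Suppose (a) applies to every type of both structures, and that $\pi_1,\dots,\pi_K$ are linearly independent random variables on $\{y\in O\}$. Then $\pi=\tilde\pi$ almost surely on that event.*

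*(c) If $P_k$ is real analytic and $\beta$ is not constant under $F_k$, the condition in (a) holds for every $O$. If $\tilde P_k$ is also real analytic, then $F_k^0=\tilde F_k^0$ and $\pi_k=\tilde\pi_k$ almost surely.*

Part (a) identifies all elasticities of a type probability from local variation. Part (c) says that, in Example 1 with heterogeneous willingness to pay and known pairs, any open set of markets identifies the whole model. The proof is in Appendix D.

## 6 Conclusion

Pure alternatives separate consideration from preferences without a logit specification. When willingness to pay is heterogeneous, one pure pair reveals everything that its type considers and the full distribution of its taste differences. The pairs themselves can be found with no restriction on the type probabilities.

Two questions remain open. We do not know whether the full taste distributions are identified when unobserved quality is present and demand cannot be inverted. We also do not know whether unknown pure pairs can always be found from bounded variation when the types are analytic.

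## References

J. Abaluck and A. Adams-Prassl. What do consumers consider before they choose? Identification from asymmetric demand responses. *Quarterly Journal of Economics*, 136(3):1611–1663, 2021.

J. Abaluck, G. Compiani, and F. Zhang. A method to estimate discrete choice models that is robust to consumer search. NBER working paper, 2020.

N. Agarwal and P. Somaini. Demand analysis under latent choice constraints. NBER working paper, 2022.

V. H. Aguiar and N. Kashaev. Identification and estimation of discrete choice models with unobserved choice sets. arXiv:1907.04853, 2019.

R. Allen. Exogenous consideration and extended random utility. arXiv:2405.13945, 2024.

L. Barseghyan, M. Coughlin, F. Molinari, and J. C. Teitelbaum. Heterogeneous choice sets and preferences. *Econometrica*, 89(5):2015–2048, 2021a.

L. Barseghyan, F. Molinari, and M. Thirkettle. Discrete choice under risk with limited consideration. *American Economic Review*, 111(6):1972–2006, 2021b.

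S. T. Berry and P. A. Haile. Identification in differentiated products markets using market level data. *Econometrica*, 82(5):1749–1797, 2014.

D. Bhattacharya and R. J. Martin. Unobserved consideration and consumer welfare. arXiv:2611.07774, 2026.

F. A. Bugni, J. L. Horowitz, and L. Zhang. Demand estimation without knowledge of outside good shares. arXiv:2602.19154, 2026.

P.-A. Chiappori and I. Ekeland. The microeconomics of efficient group behavior: Identification. *Econometrica*, 77(3):763–799, 2009.

A. Daly and S. Zachary. Improved multiple choice models. In *Determinants of Travel Choice*, 1978.

G. Debreu. Review of *Individual Choice Behavior* by R. D. Luce. *American Economic Review*, 50(1):186–188, 1960.

F. Dunker, S. Hoderlein, and H. Kaido. Nonparametric identification of random coefficients in endogenous and heterogeneous aggregate demand models. arXiv:2201.06140, 2022.

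F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Mathematical Journal*, 4(2):300–322, 1938.

C. Kops, P. Manzini, M. Mariotti, and I. Pasichnichenko. Identifying behavioral types. arXiv:2602.10756, 2026.

D. Li. Identification and estimation of finite mixtures of multinomial logit models. Working paper, Cornell University, 2025.

C. F. Manski. The structure of random utility models. *Theory and Decision*, 8(3):229–254, 1977.

W. K. Newey and J. L. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 71(5):1565–1578, 2003.

L. Zhang. Identification and estimation of market size in discrete choice demand models. Working paper, 2024.

## A Identification from one pair

### A.1 Properties of random utility

The symmetry in part (b) below is classical (Daly and Zachary, 1978). The equations in part (c) have the form studied by John (1938).

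**Lemma A.1.** *Let $(C,F)$ satisfy Assumption 1, with $|C|\ge2$.*

*(a) For distinct $j,c\in C$, we have $P_j>0$, $\partial_{\delta_c}P_j<0$, and $\partial_{\delta_j}P_j>0$. If $F\{\beta\in B\}>0$, then $F\{\beta\in B,\ j\text{ is chosen}\}$ is strictly increasing in $\delta_j$.*

*(b) $\nabla_cP_j=\nabla_jP_c$ for all $j,c\in[J]$.*

*(c) $\partial_{\delta_j}\partial_{x_c}P_i=\partial_{x_j}\partial_{\delta_c}P_i$ for all $i,j,c\in[J]$.*

*Proof.* (a) Positivity and the last claim follow from the positive density. For the derivatives, fix $(\beta,\lambda)$ and raise $\delta_c$ by $h\in(0,1)$. The values of $\epsilon$ at which the choice switches from $j$ to $c$ include a subset of a fixed compact set whose volume is proportional to $h$. The conditional density is bounded below on that compact set. Fatou's lemma gives $\partial_{\delta_c}P_j<0$. The own derivative is positive because the probabilities sum to one.

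(b) and (c). Fix $(\beta,\epsilon)$. Let $W(y)=\max_{j\in C}(\delta_j+\beta x_j+\epsilon_j)$, and let $\chi_j(y)$ indicate that $j$ is chosen. The function $W$ is Lipschitz, with $\nabla_jW=(1,\beta)\chi_j$ almost everywhere. In the sense of distributions,
$$\nabla_c\chi_j=(1,\beta)\,\partial_{\delta_c}\partial_{\delta_j}W,\qquad\partial_{\delta_j}\partial_{x_c}\chi_i=\beta\,\partial_{\delta_j}\partial_{\delta_c}\chi_i .$$
Both right sides are symmetric in $(j,c)$, so the indicators satisfy (b) and (c). When tested against a smooth compactly supported function, identities (b) and (c) involve only the bounded indicators. We may therefore integrate them over $F$ by Fubini's theorem. They hold pointwise for $P$ because $P$ is $C^2$. □

In the next two lemmas, $y_c$ is fixed for every $c\notin\{a,b\}$. All functions are viewed as functions of $(y_a,y_b)\in\mathbb R^4$, and $r=P_b/P_a$. For $w\in\mathbb R^2\setminus\{0\}$, consider the line

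$$y(u)=y+u\,\big(-r(y)w,\ w\big),\qquad u\in\mathbb R. \tag{4}$$

**Lemma A.2.** *Suppose two models satisfying Assumption 1 have the same odds $r$ on an open set $U\subseteq\mathbb R^4$. Let $\psi=\tilde P_a/P_a$. If $\nabla\psi(y)\ne0$ at some $y\in U$, there is $w\ne0$ such that $\nabla\psi$ and $r$ are constant along (4), in both directions, until the line leaves $U$.*

*Proof.* We have $\tilde P_a=\psi P_a$ and $\tilde P_b=\psi P_b$. Applying Lemma A.1(b) to both models gives $P_a\nabla_b\psi=P_b\nabla_a\psi$, that is,

$$\nabla_b\psi=r\,\nabla_a\psi. \tag{5}$$

Let $\Delta(q)=q_1q_4-q_2q_3$, with coordinates ordered as $(\delta_a,x_a,\delta_b,x_b)$. By (5), $\Delta(\nabla\psi)=0$ on $U$.

We apply the method of characteristics. Define the $C^1$ vector field
$$V=(\nabla\Delta)(\nabla\psi)=(\psi_{x_b},\,-\psi_{\delta_b},\,-\psi_{x_a},\,\psi_{\delta_a}).$$
Along an integral curve of $V$, the derivative of $\nabla\psi$ is
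$$(\nabla^2\psi)V=\nabla[\Delta(\nabla\psi)]=0.$$
Hence $\nabla\psi$ and $V$ are constant along the curve, which is therefore a straight line until it leaves $U$.

By (5), $V=(-rw,w)$ with $w=(-\psi_{x_a},\psi_{\delta_a})$. Also by (5), $\nabla\psi\ne0$ implies $\nabla_a\psi\ne0$. Thus $w\ne0$, and (5) determines $r$ from $\nabla\psi$. So $r$ is constant along the line. □

**Lemma A.3.** *Suppose Assumption 1 holds and $\beta$ is not constant. There is no nonempty open set $\Omega\subseteq\mathbb R^4$ such that every $y\in\Omega$ lies on a full line of the form (4) that is contained in $\Omega$ and along which $r$ is constant.*

*Proof.* Suppose such a set exists. Since $r$ is strictly increasing in $\delta_b$, the set $\Omega'=\{y\in\Omega:r(y)\ne1\}$ is open and nonempty. It contains the line through each of its points.

*Step 1: the two ends of a line.* Fix $y\in\Omega'$ and its vector $w$, and put $\gamma=w_1+\beta w_2$. Along (4), the utility of $b$ changes by $u\gamma$ and the utility of $a$ changes by $-ru\gamma$. Define
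$$\mu_\pm=F\{\pm\gamma>0\},\qquad q_j=F\{\gamma=0,\ j\text{ is chosen at }y\}.$$
As $u\to+\infty$, consumers with $\gamma>0$ eventually choose $b$, and those with $\gamma<0$ eventually choose $a$. The roles are reversed as $u\to-\infty$. Since $P_b=rP_a$ on the whole line,
$$\mu_++q_b=r(\mu_-+q_a),\qquad\mu_-+q_b=r(\mu_++q_a).$$
Subtracting gives $(1+r)(\mu_+-\mu_-)=0$. Write $\mu$ for the common value of $\mu_+$ and $\mu_-$.

It follows that $\gamma$ is not a nonzero constant, so $w_2\ne0$. Rescale so that $w=(-\omega,1)$ and $\gamma=\beta-\omega$. Because $\beta$ is not constant, $\mu>0$, and

$$r(y)=\frac{\mu+q_b}{\mu+q_a}. \tag{6}$$

Since $r(y)\ne1$, the point $\omega$ must be an atom of $\beta$. If $\beta$ has no atoms, the proof is complete.

*Step 2: atoms.* We now have $F\{\beta<\omega\}=F\{\beta>\omega\}=\mu<1/2$. At most one number $\omega$ has this property. So $\omega$, $w$, and $\mu$ are the same throughout $\Omega'$.

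The functions $q_a$ and $q_b$ depend on $y_a$ only through $\delta_a+\omega x_a$. By (6), $w\cdot\nabla_ar=0$ on $\Omega'$. By Lemma A.1(b), the derivative of $P_a$ along each line is
$$w\cdot(\nabla_bP_a-r\nabla_aP_a)=w\cdot(\nabla_aP_b-r\nabla_aP_a)=P_a\,w\cdot\nabla_ar=0 .$$
Thus $P_a(y)$ equals its limit along the line, which is $\mu+q_a$. Therefore
$$F\{\beta\ne\omega,\ a\text{ is chosen at }y\}=\mu$$
throughout the open set $\Omega'$. This contradicts the strict monotonicity in Lemma A.1(a). □

### A.2 Proof of Theorem 1

Fix $y_c$ for $c\notin\{a,b\}$. By Lemma A.2 with $U=\mathbb R^4$, the open set $\{\nabla\psi\ne0\}$ has the property described in Lemma A.3. It is therefore empty, and $\psi$ is constant in $(y_a,y_b)$. As $\delta_a\to\infty$, both $P_a$ and $\tilde P_a$ tend to one, so $\psi=1$. The fixed coordinates were arbitrary, so $P_a=\tilde P_a$ everywhere.

An alternative $c\ne a$ belongs to $C$ exactly when $\partial_{\delta_c}P_a<0$. Hence $C=\tilde C$.

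The last step is a standard random coefficients argument; see, for example, Dunker et al. (2022). Set $y_a=0$ and let $e=(\epsilon_j-\epsilon_a)_{j\in C\setminus\{a\}}$. Varying $\delta$ in $P_a$ gives the distribution of $e+\beta x$ for every $x\in\mathbb R^{C\setminus\{a\}}$. We therefore know
$$\mathbb E\exp\big(\mathrm i\,h\cdot e+\mathrm i\,\beta\,h\cdot x\big)$$
for all $h$ and $x$. For $h\ne0$, the number $h\cdot x$ takes every real value, and continuity covers $h=0$. This determines the characteristic function of $(e,\beta)$, so $F^0=\tilde F^0$. □

## B Identification of the mixture

We place two observationally equivalent structures on one probability space by drawing their latent variables independently given the observables. Almost surely, the same share vector then satisfies (2) in both structures. A *market* below is a realization at which this holds. The letter $\tau$ denotes a type of either structure, and purity is always relative to that type's own structure.

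### B.1 Consideration sets: Proof of Theorem 2

A *profile* assigns to each alternative $j$ either an affine function $\ell_j(\beta)$ or the value $-\infty$.

**Lemma B.1.** *For every profile there is a sequence of markets with the following property. Let $\tau$ be any type, and let $i\in J_\tau$ have $\ell_i\ne-\infty$. Define*
$$f^{\ge}=F_\tau\{\ell_i(\beta)\ge\ell_j(\beta)\text{ for all }j\in J_\tau\setminus\{i\}\},$$
*and define $f^>$ in the same way with strict inequalities. Then*
$$f^>\le\liminf s_{i|\tau}\le\limsup s_{i|\tau}\le f^{\ge}.$$
*Moreover, $\liminf s_{i|\tau}>0$ whenever $f^{\ge}>0$.*

*Proof.* For the $n$th market, set the target $(-\bar p_j,\bar x_j)=n(d_j,c_j)$ if $\ell_j(\beta)=d_j+c_j\beta$. Set it to $(-n^2,0)$ if $\ell_j=-\infty$. Then subtract the target of alternative 1 from every target.

Choose $M$ so that Assumption 4(a) holds in both structures with $\eta=\eta_0/3$. Condition on the event in Assumption 4(b). With probability at least $\eta_0/3$, the attributes are within $D$ of the target and $\|\xi\|,\|\tilde\xi\|\le M$. Select such a market.

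Up to a term common to all alternatives, the utility of $j$ in this market is $n\ell_j(\beta)+\epsilon_j+e_{jn}$. Here $-n^2$ replaces $n\ell_j(\beta)$ when $\ell_j=-\infty$, and
$$|e_{jn}|\le D(1+|\beta|)+M|\lambda|.$$
The bounds by $f^>$ and $f^\ge$ follow from Fatou's lemma.

If $f^\ge>0$, intersect its defining event with $\{|\beta|,|\lambda|\le R\}$, taking $R$ large enough that the probability stays positive. Require also that
$$\epsilon_i-\epsilon_j>2D(1+R)+2MR\quad\text{for all }j\in J_\tau\setminus\{i\}.$$
The resulting event has positive probability by Assumption 1. On it, $i$ is chosen for all large $n$. □

Call a type *matched* if the other structure has a type with the same consideration set and the same distribution of $\beta$. Within a structure, consideration sets are distinct by Assumption 2. It therefore suffices to show that every type is matched. Suppose some type is not.

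A *cycle* consists of distinct unmatched types $\tau_1,\dots,\tau_L$ and distinct alternatives $i_1,\dots,i_L$, where $L\ge2$ and indices are taken modulo $L$. The types alternate between the two structures. Each $i_m$ is pure for $\tau_m$ and is considered by $\tau_{m+1}$.

*Step 1: a cycle exists.* Let $i$ be pure for an unmatched type $\tau$. Some type $\tau'$ of the other structure considers $i$. If $\tau'$ were matched, its partner would consider $i$ and so would equal $\tau$. Hence $\tau'$ is unmatched.

We can therefore walk indefinitely among unmatched types, leaving each type by one of its pure alternatives. By Assumption 2, we can always leave by an alternative different from the one by which we arrived. Stop at the first repeated type and keep the closed part of the walk. Its types are distinct, and $i_1\ne i_2$.

Suppose $i_m=i_{m'}$ for some $m\ne m'$. This alternative is pure for both $\tau_m$ and $\tau_{m'}$, so these types lie in different structures. Purity then forces $\tau_{m+1}=\tau_{m'}$ and $\tau_{m'+1}=\tau_m$. This gives $L=2$ and $i_1=i_2$, a contradiction. So the alternatives are distinct, and we have a cycle.

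Take a shortest cycle. Among its types, only $\tau_m$ and $\tau_{m+1}$ consider $i_m$. Indeed, any other such type would belong to the structure opposite to that of $\tau_m$, and moving directly to it would give a shorter cycle. Thus, among the alternatives of the cycle, $\tau_m$ considers exactly $i_{m-1}$ and $i_m$.

*Step 2: the type probabilities cancel.* In every market, purity and (2) give
$$\pi_{\tau_m}s_{i_m|\tau_m}=s_{i_m}\ge\pi_{\tau_{m+1}}s_{i_m|\tau_{m+1}}.$$
Multiply over $m$ and divide by the positive product of the type probabilities:

$$\prod_{m=1}^Ls_{i_m|\tau_m}\ \ge\ \prod_{m=1}^Ls_{i_{m-1}|\tau_m}. \tag{7}$$

Say that $\omega$ *splits* $\tau$ if $F_\tau\{\beta<\omega\}>0$ and $F_\tau\{\beta>\omega\}>0$. By Assumption 3, each true type is split by every point of some open interval. In the profiles below, alternatives that are not mentioned receive $-\infty$.

*Step 3: $L\ge4$ is impossible.* Index the cycle so that $\tau_1$ and $\tau_3$ are true types. Choose $\omega_1\ne\omega_3$ that split $\tau_1$ and $\tau_3$, respectively, and let $\sigma=\operatorname{sign}(\omega_3-\omega_1)$. Use the profile
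$$\ell_{i_1}=\sigma(\beta-\omega_1),\qquad\ell_{i_2}=\sigma(\beta-\omega_3),\qquad\ell_{i_m}=0\quad(3\le m\le L).$$
Since $\ell_{i_2}<\ell_{i_1}$ everywhere, Lemma B.1 gives $s_{i_2|\tau_2}\to0$. So the left side of (7) tends to zero.

Every factor on the right side has $f^\ge>0$. For $m=1$ and $m=3$ this follows from splitting. For $m=2$ it follows from $\ell_{i_1}>\ell_{i_2}$. For $m\ge4$, both relevant functions are zero. The right side therefore has a positive lower limit, a contradiction.

*Step 4: $L=2$ is impossible.* Write $\tau,\tau'$ for the two types and $i,i'$ for their respective pure alternatives. Both types consider both alternatives, and (7) reads

$$s_{i|\tau}\,s_{i'|\tau'}\ \ge\ s_{i'|\tau}\,s_{i|\tau'}. \tag{8}$$

Let $\omega$ be an atom of $\beta$ under neither type. Use the profile $\ell_i=\beta-\omega$, $\ell_{i'}=0$. Write $f=F_\tau\{\beta>\omega\}$ and $f'=F_{\tau'}\{\beta>\omega\}$. In the limit, (8) gives $f(1-f')\ge(1-f)f'$, so $f\ge f'$. Reversing the sign of $\ell_i$ gives $f\le f'$. Hence the two types have the same distribution of $\beta$. One of them is a true type, so we can choose $\omega_1<\omega_2$ that split both.

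Suppose $c\in J_\tau\setminus J_{\tau'}$. We make $c$ a cheaper copy of $i$, as in Debreu's (1960) objection to IIA:
$$\ell_{i'}=0,\qquad\ell_i=\beta-\omega_2,\qquad\ell_c=\beta-\omega_1 .$$
Then $s_{i|\tau}\to0$. But $s_{i'|\tau}$ has a positive lower limit because $F_\tau\{\beta\le\omega_1\}>0$. So does $s_{i|\tau'}$, because $\tau'$ does not consider $c$ and $F_{\tau'}\{\beta\ge\omega_2\}>0$. This contradicts (8), so $J_\tau\subseteq J_{\tau'}$.

Inequality (8) is unchanged when $(\tau,i)$ and $(\tau',i')$ are exchanged, so the reverse inclusion also holds. The two types are therefore matched, contrary to the definition of a cycle.

Since $L$ is even, Steps 3 and 4 cover all cases. Every type is matched. □

### B.2 Tastes and type probabilities: Proofs of Theorem 3 and Corollary 2

We first show that the two structures have the same index $y$. Under Assumption 5(a) this is immediate. Under Assumption 5(b) we use the argument of Berry and Haile (2014). Injectivity gives measurable functions $d$ and $\tilde d$ such that $\xi=d(s,x)+p$ and $\tilde\xi=\tilde d(s,x)+p$. Their difference is an integrable function of $(s,x)$ with mean zero given $z$. Completeness gives $\xi=\tilde\xi$ almost surely. This step uses neither Assumption 2 nor the support of $y$.

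We may now treat $y$ as observed, with no unobserved quality and with $y$ as its own instrument. Assumption 4 then holds because $y$ has full support. By Theorem 2, the structures have the same consideration sets, and hence the same pure alternatives.

Take a pure pair $(a,b)$ of type $k$. By (3), the two odds functions agree almost surely. Full support, continuity, and invariance to common shifts imply that they agree on $\mathbb R^{2J}$. Theorem 1 gives $F_k^0=\tilde F_k^0$. Finally,
$$\pi_k=s_a/P_{ka}(y)=\tilde\pi_k$$
almost surely. This proves Theorem 3.

For Corollary 2, proceed by induction on $k$. Suppose the types $l<k$ and their probabilities have been identified. For $j\in\{a_k,b_k\}$,
$$s_j-\sum_{l<k}\pi_lP_{lj}(y)=\pi_kP_{kj}(y).$$
The ratio of these two residuals identifies the odds of type $k$. Theorem 1 identifies $J_k$ and $F_k^0$, and either residual then gives $\pi_k$. □

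### B.3 Proof of Proposition 1

(a) Let $J\ge4$, and take any collection of sets that covers $[J]$ and satisfies Assumption 2. Choose $A_{kj}>0$ for $j\in J_k$ such that $\sum_{k:j\in J_k}A_{kj}=1$. Give type $k$ the constant coefficient $\beta=\beta_0$, and let $\epsilon_j$ equal $\log A_{kj}$ plus an independent standard extreme value shock. With $E_j=\exp(\delta_j+\beta_0x_j)$, set
$$\pi_k=\frac{\sum_{j\in J_k}A_{kj}E_j}{\sum_{j\in[J]}E_j}.$$
Then $s_j=E_j/\sum_iE_i$ for every such collection. Neither $K$ nor the sets are identified.

(b) Let $J=3$, $J_1=\{1,3\}$, and $J_2=\{2,3\}$. Take any $F_1,F_2$ satisfying Assumptions 1 and 3. Obtain $\tilde F_1$ by adding one to $\epsilon_1$, and $\tilde F_2$ by subtracting one from $\epsilon_2$. The ratios $\rho_k(y)=P_{kk}(y)/\tilde P_{kk}(y)$ satisfy $\rho_1<1<\rho_2$. Set
$$\pi_1=\frac{\rho_2-1}{\rho_2-\rho_1},\qquad\pi_2=1-\pi_1,\qquad\tilde\pi_k=\rho_k\pi_k .$$
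Both $\pi$ and $\tilde\pi$ are positive probability vectors. The two structures give the same $s_1$ and $s_2$, and hence the same $s_3$. Their tastes and type probabilities differ. □

## C Consistency: Proof of Corollary 1

Let $Q(\theta)$ be the expected distance from $s$ to the convex hull of the vectors $P_k(y;\theta)$. Ties have probability zero, so $P_k(y;\theta)$ is continuous in $\theta$ for each $y$. The distance is therefore bounded and continuous in $\theta$. It is also 1-Lipschitz in $s$, and $\mathbb E\|\hat s_t-s_t\|\le N^{-1/2}$. The uniform law of large numbers on the compact metric space $\Theta$ gives $\sup_\Theta|\hat Q-Q|\to_p0$.

The function $Q$ is continuous and vanishes at the truth. Hence $\hat Q(\hat\theta)\to_p0$, and the distance from $\hat\theta$ to $\{Q=0\}$ tends to zero in probability.

If $Q(\theta)=0$, then $s$ is almost surely a convex combination of the $P_k(y;\theta)$. The weight of type $k$ equals $s_a/P_{ka}(y;\theta)$ for any $a$ that is pure for $k$ under $\theta$, so it is positive. Thus $\theta$ defines an observationally equivalent structure. By Theorem 3, it has the true sets and the true $F_k^0$. This proves the first two claims.

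When the estimated sets are correct and $a$ is pure for $k$,
$$|\hat\pi_{kt}-\pi_{kt}|\,P_{ka}(y_t)\le\Big\|\hat s_t-\sum_l\hat\pi_{lt}P_l(y_t;\hat\theta)\Big\|+\|\hat s_t-s_t\|+|P_{ka}(y_t;\hat\theta)-P_{ka}(y_t)|.$$
The average over $t$ of each term on the right tends to zero in probability. For the last term, this uses the uniform law again. For any $\eta>0$, the average of $|\hat\pi_{kt}-\pi_{kt}|$ is therefore at most $\mathbb P\{P_{ka}(y)<\eta\}+o_p(1)$. Letting $\eta\to0$ completes the proof. □

## D Bounded support: Proof of Theorem 4

By the first paragraph of Appendix B.2, both structures have the same index $y$. Enlarge $O$ by common shifts to a connected open subset of $\mathbb R^{2J}$, and drop the index $k$ from $P$. The two odds functions agree on $O$. With $\psi=\tilde P_a/P_a$, we have $\pi_k/\tilde\pi_k=\psi(y)$ almost surely.

By Lemma A.1(a),
$$P_ag_1=\partial_{\delta_b}P_b-r\,\partial_{\delta_b}P_a-r\,\partial_{\delta_a}P_b+r^2\partial_{\delta_a}P_a>0 .$$
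So $\kappa$ is well defined and continuous.

(a) Suppose the gradient of $\psi$ in $(y_a,y_b)$ is nonzero at $y$. By Lemma A.2, $r$ is constant on a segment through $y$ with direction $(-rw',w')$ for some $w'\ne0$. The first derivative along this segment gives $w'\cdot g=0$, so $w'$ is proportional to $w$. The second derivative then gives $\kappa(y)=0$. Hence, on any open box in $O$ where $\kappa\ne0$, the function $\psi$ does not depend on $(y_a,y_b)$.

On such a box, let $c\notin\{a,b\}$ and $i,j\in\{a,b\}$. Apply Lemma A.1(c) to $P_i$ and to $\tilde P_i=\psi P_i$. This gives

$$\psi_{x_c}\,\partial_{\delta_j}P_i=\psi_{\delta_c}\,\partial_{x_j}P_i. \tag{9}$$

Suppose $\psi_{\delta_c}\ne0$ at some point of the box. Fix all coordinates other than $(y_a,y_b)$ at that point. Then $\omega_0=\psi_{x_c}/\psi_{\delta_c}$ is a constant. By (9), $r$ depends locally on $(y_a,y_b)$ only through $\delta_a+\omega_0x_a$ and $\delta_b+\omega_0x_b$. This gives $w=(-\omega_0,1)$ and $\kappa=0$, a contradiction. Thus $\psi_{\delta_c}=0$, and (9) with $i=j$ gives $\psi_{x_c}=0$.

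The full gradient of $\psi$ therefore vanishes wherever $\kappa\ne0$. By density, continuity, and connectedness, $\psi$ is constant on $O$. It follows that $\partial_{\delta_c}P_a$ and $\partial_{\delta_c}\tilde P_a$ vanish for the same alternatives $c$. So $J_k=\tilde J_k$ by Lemma A.1(a).

(b) By (a), there are constants $c_k$ with $\tilde\pi_k=c_k\pi_k$ on $\{y\in O\}$. Both vectors sum to one, so $\sum_k(c_k-1)\pi_k=0$ there. Linear independence gives $c_k=1$ for all $k$.

(c) The function $\kappa$ is real analytic on $\mathbb R^{2J}$. If it vanishes on a nonempty open set, it vanishes everywhere. Suppose that it does.

Fix the coordinates other than $(y_a,y_b)$. Let $Z$ denote differentiation along the vector field $\zeta$, and put $\omega=g_2/g_1$. Then $Zr=w\cdot g=0$, so $Z\zeta=(-rZw,Zw)$ with $Zw=(-Z\omega,0)$. Differentiating the identity $\zeta\cdot\nabla r=0$ along $\zeta$ gives
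$$0=\kappa+(Z\zeta)\cdot\nabla r=\kappa-g_1Z\omega .$$
Hence $Z\omega=0$ and $Z\zeta=0$. Every integral curve of $\zeta$ is then a full line of the form (4) along which $r$ is constant. This contradicts Lemma A.3 with $\Omega=\mathbb R^4$. So $\kappa\ne0$ on a dense set.

If $\tilde P$ is also real analytic, equality of the odds on $O$ extends to $\mathbb R^{2J}$. Theorem 1 then gives $F_k^0=\tilde F_k^0$ and $\psi=1$. □
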